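# A logarithmic storage threshold for cooperative estimation with bounded likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how much memory the agents of a connected network need to decide among $m$ hypotheses almost as reliably as a fusion center. Measurements have $d$ bits, are independent across agents and time, follow one of the hypotheses, and have bounded likelihood ratios. First, we give an algorithm in which each agent knows only its own observation model, broadcasts one bit per round, and stores $O(\log m)$ measurements, seeds and counters. After a delay, it attains the centralized error exponents of any finite decision problem, up to any fixed loss per agent. Second, for large $m$ and $4\log_2\log m\le d\le\sqrt m$, we construct a model on which every algorithm with $o(d\log m)$ bits of storage and $o(d)$-bit broadcasts keeps only a vanishing fraction of the centralized exponent, however long it runs. Hence, with one-bit broadcasts, the worst-case storage for identification is $\Theta(d\log m)$ bits per agent, provided that $d\le\sqrt m$, the horizon is well past the delay, and the horizon and network size are at most $2^d$.

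## I. Introduction

A sensor network that locates a source or classifies an event must often consider a very large set of hypotheses. Standard cooperative estimators keep one number per hypothesis at every agent, so storage becomes a bottleneck as the set is refined. Paritosh, Atanasov and Martinez [1] proposed to give each agent only part of the set. They asked how storage and communication can be balanced against estimation quality, and saw in simulations that smaller sets hardly slowed convergence. This paper addresses the limit behind their question: how far can storage be reduced, by any algorithm, before reliability is lost?

*Literature review:* Non-Bayesian learning rules [2], [3], [4] store $m$ beliefs per agent. With doubly stochastic weights, geometric averaging attains the centralized error exponent (see [5]). Compressed or partial sharing [6], [7] shortens the messages but keeps full belief vectors in memory. The method of [1] does reduce storage. However, its coverage constraint leaves at least $m/n$ hypotheses at one of the $n$ agents, and no error exponent is given.

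Finite-memory testing goes back to Hellman and Cover [8] and is surveyed in [9]. Streaming hypothesis selection [10] trades memory for additional samples. Deterministic streaming approximations of set systems [11], adapted to log-likelihoods, would preserve error exponents over $T$ rounds by keeping $\log m\cdot\operatorname{polylog}T$ measurements. This is the closest earlier route to our upper bound that we know.

The closest lower bounds are those of Raz [12] and their extensions [13], [14], which require roughly $\log m$ measurements' worth of memory. They apply only to horizons below a power of $m$, since a learner with more time can try the hypotheses one by one. They therefore do not limit the error exponent over long horizons. Shamir's argument [15] applies at any horizon, but stops at about the size of one measurement.

*Statement of Contributions:* We assume independent, correctly modeled $d$-bit measurements with bounded likelihood ratios. First, we show that $O((d+\log T)\log m)$ bits per agent, plus a few communication registers, suffice to approach every centrally achievable matrix of error exponents after a delay (Theorem 1). Each agent reassigns itself a constant number of hypotheses for every block of data and accumulates a short code of their geometric average. Second, for $4\log_2\log m\le d\le\sqrt m$ and broadcasts much shorter than a measurement, we show that $\Omega(d\log m)$ bits are needed in the worst case to keep any fixed fraction of the centralized exponent (Theorem 2). This holds at every horizon $T\ge\log_2m$. The bounds match when $T$ is well past the delay and $n,T\le2^d$ (Corollary 1).

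The savings concern storage and message length, not computation time. Unlike in [1], an agent may evaluate its own likelihood at any hypothesis.

## II. Problem Formulation

Agents $\mathcal N=\{1,\dots,n\}$ communicate over a graph $\mathcal G$. The hypothesis set $\Theta$ has $m\ge2$ elements. Agent $i$ has a probability mass function (pmf) $p_{i,\theta}$ for each $\theta\in\Theta$, on an alphabet $\mathcal Z_i$ with $|\mathcal Z_i|\le2^d$. We write $P_\theta=\bigotimes_ip_{i,\theta}$ and $R[g]=\sum_zR(z)g(z)$. Logarithms are natural unless marked, and KL denotes relative entropy.

**Assumption 1** (Connectivity). $\mathcal G$ is fixed, undirected and connected, with diameter $D$.

**Assumption 2** (Data). Under hypothesis $\theta$, the measurements $z_{i,t}\sim p_{i,\theta}$ are independent over $i$ and $t$. Their joint law is $\mathbb P_\theta$.

**Assumption 3** (Bounded ratios). All pmfs are positive, and there is $\kappa\ge1$ with $|\log(p_{i,\theta}(z)/p_{i,\theta'}(z))|\le\kappa$ for all $i,\theta,\theta',z$.

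A *protocol* with storage $b$ and bandwidth $r$ gives each agent a $b$-bit state. In each round, the agent:

1. takes a measurement;
2. broadcasts $r$ bits computed from the measurement and its state;
3. computes a new state from the old state, the measurement and its neighbors' broadcasts.

Its decision is a function of its state. As in [8], [9], only memory carried between rounds is charged.

For identification of $\theta$, the best exponent of the maximal error probability at a fusion center is the Chernoff exponent [16],
$$C=\min_{\theta\ne\theta'}\ \max_{0\le\lambda\le1}\ -\log\sum_zP_\theta(z)^\lambda P_{\theta'}(z)^{1-\lambda}.$$
The next definition also covers composite tests, short lists, and localization within a tolerance.

**Definition 1** (Achievable exponents). Let $\mathcal A$ be a finite set of actions. A matrix $E:\Theta\times\mathcal A\to[0,\infty)$ is *centrally achievable* if there are rules $\hat a_t$, using all measurements up to time $t$, with $\mathbb P_\theta(\hat a_t=a)\le e^{-t(E(\theta,a)-o(1))}$ for all $\theta,a$.

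We consider two questions.

**Sufficient storage.** How few bits allow every agent to attain the centralized exponents up to a loss of $n\varepsilon$, that is, $\varepsilon$ per measurement? Sections III and IV give an algorithm.

**Necessary storage.** Can any protocol manage with fewer? Section V gives a model on which none can, up to a constant factor, in the range of Corollary 1.

## III. Defining the local summary

This section concerns one agent, so we drop the index $i$. Fix $\eta\in(0,1]$ and set
$$K=\Big\lceil\frac{\kappa^2}{2\eta}\Big\rceil,\qquad L=\Big\lceil\frac{K\log m}{\eta}\Big\rceil .$$

### A. Assigning hypotheses to a block of data

An *assignment* is a tuple $w=(\theta_1,\dots,\theta_K)\in\Theta^K$. Its geometric average is the pmf
$$Q_w(z)=\frac1{Z_w}\prod_{j=1}^Kp_{\theta_j}(z)^{1/K}.$$
For any $\theta$, the product lies between $e^{-\kappa}p_\theta(z)$ and $e^\kappa p_\theta(z)$. Therefore
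$$Q_w\le e^{2\kappa}p_\theta,\qquad 0\le\mathrm{KL}(Q_w\|p_\theta)\le2\kappa.\tag{1}$$

Call $w$ *stable* for a pmf $R$ if no replacement of a single entry increases $R[\log Q_w]$. A stable assignment certifies evidence against every hypothesis, including those it omits. The following is a sparse form of the Pythagorean inequality for log-convex families [17], in the spirit of Frank–Wolfe coresets [18].

**Proposition 1.** *If $w$ is stable for $R$, then for every $\theta\in\Theta$,*
$$\mathrm{KL}(Q_w\|p_\theta)\le R[\log(Q_w/p_\theta)]+\eta .$$

*Proof.* Let $g_j=\log(p_\theta/p_{\theta_j})$, so $|g_j|\le\kappa$. Replacing $\theta_j$ by $\theta$ turns $Q_w$ into $Q_we^{g_j/K}/Q_w[e^{g_j/K}]$. Stability and Hoeffding's lemma give
$$\frac{R[g_j]}K\le\log Q_w[e^{g_j/K}]\le\frac{Q_w[g_j]}K+\frac{\kappa^2}{2K^2}.$$
Sum over $j$. The function $K^{-1}\sum_jg_j$ differs from $\log(p_\theta/Q_w)$ by a constant, so
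$$R[\log(p_\theta/Q_w)]\le-\mathrm{KL}(Q_w\|p_\theta)+\kappa^2/(2K).\qquad\square$$

Given a block of $L$ measurements, the agent starts from a fixed tuple and makes improving replacements, in a fixed order, until it reaches a tuple $\hat w$ that is stable for the empirical pmf. The price of this data-dependent choice is bounded as in two-part coding [19].

**Proposition 2.** *For every $\theta$, $\ \mathbb E_\theta\exp\big(L\,\mathrm{KL}(Q_{\hat w}\|p_\theta)\big)\le e^{2\eta L}$.*

*Proof.* By Proposition 1, the exponential is at most
$$e^{\eta L}\sum_{w\in\Theta^K}\prod_{t=1}^L\frac{Q_w(z_t)}{p_\theta(z_t)}.$$
Each product has expectation one, and $m^K\le e^{\eta L}$. $\square$

### B. Encoding the assignments

The agent needs the sum of $\mathrm{KL}(Q_{\hat w}\|p_\theta)$ over blocks for all $\theta$, which would take $m$ counters. We show that the matrix of these divergences has approximate rank $O(\log m)$. The proof uses random projection as in [20], with the four-wise independent signs of [21], so that the projection itself is cheap to store. Set
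$$h=\frac1{\lceil8\kappa e^\kappa/\eta\rceil},\qquad k=\big\lceil8h^{-3}\log(4m^{K+1})\big\rceil .$$

**Proposition 3.** *There are vectors $\alpha_w\in\mathbb Z^k$, with entries at most $h^{-2}$ in absolute value, and vectors $\beta_\theta\in\mathbb R^k$ such that*
$$|\langle\alpha_w,\beta_\theta\rangle-\mathrm{KL}(Q_w\|p_\theta)|\le\eta\quad\text{for all }w\in\Theta^K,\ \theta\in\Theta.\tag{2}$$
*They are determined by the agent's observation model and a seed of $4k(d+1)$ bits.*

*Proof.* Let $p_\circ$ be any one of the pmfs $p_\theta$. Define vectors in $\mathbb R^{|\mathcal Z|+1}$ by
$$v_w=\frac1{\sqrt2e^\kappa}\Big(\frac{Q_w}{\sqrt{p_\circ}},\ \frac{\mathrm{KL}(Q_w\|p_\circ)}\kappa\Big),\qquad u_\theta=\frac1{\sqrt2\kappa}\Big(\sqrt{p_\circ}\log\frac{p_\circ}{p_\theta},\ \kappa\Big).$$
By (1), $\|v_w\|^2\le(e^{2\kappa}+4)/(2e^{2\kappa})\le1$. Also $\|u_\theta\|\le1$, and
$$\mathrm{KL}(Q_w\|p_\theta)=2\kappa e^\kappa\langle v_w,u_\theta\rangle .$$

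Let $g$ be a vector of four-wise independent uniform signs. It can be generated from $4(d+1)$ bits, by taking one bit of each value of a random polynomial of degree at most three over $\mathrm{GF}(2^{d+1})$. For $X=\langle g,v_w\rangle$ and $Y=\langle g,u_\theta\rangle$, we have $\mathbb EXY=\langle v_w,u_\theta\rangle$. Both variables have second moment at most 1 and fourth moment at most 3.

Let $\tilde x$ be $x$ rounded toward zero to the grid $h\mathbb Z\cap[-1/h,1/h]$. Then $|\tilde x|\le|x|$ and $|x-\tilde x|\le\max(h,hx^2/4)$. Hence $\mathbb E(X-\tilde X)^2\le\frac{19}{16}h^2$, and likewise for $Y$. By Cauchy–Schwarz,
$$|\mathbb E\tilde X\tilde Y-\langle v_w,u_\theta\rangle|\le3h .$$

The variable $\tilde X\tilde Y$ is bounded by $h^{-2}$ and has variance at most 3. Take $k$ independent copies of $g$. By Bernstein's inequality, the average of the $\tilde X_j\tilde Y_j$ deviates from its mean by more than $h$ with probability at most $2e^{-kh^3/8}$. A union bound over the $m^{K+1}$ pairs $(w,\theta)$ shows that at least half of all seeds have no such deviation.

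Fix one of these seeds and put
$$\alpha_w=(\tilde X_j/h)_{j\le k},\qquad\beta_\theta=(2\kappa e^\kappa h/k)(\tilde Y_j)_{j\le k}.$$
The error in (2) is at most $8\kappa e^\kappa h\le\eta$. $\square$

An agent can find and verify its seed offline. Since (2) then holds for every assignment, the encoding adds no failure probability.

## IV. Distributed estimation from local summaries

### A. Block assignment algorithm

Given $\varepsilon\in(0,1]$, take $\eta=\varepsilon/6$.

> **Algorithm 1:** Block assignment at agent $i$
>
> **Input:** measurements $z_{i,t}$, the model $\{p_{i,\theta}\}$, and a seed from Proposition 3.
>
> Set $x_i\leftarrow0\in\mathbb Z^k$ and $B\leftarrow0$.
>
> **For** each block of $L$ rounds:
> 1. Buffer the $L$ measurements.
> 2. Find an assignment $\hat w$ that is stable for their empirical pmf.
> 3. Set $x_i\leftarrow x_i+\alpha_{i,\hat w}$ and $B\leftarrow B+1$, and empty the buffer.
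>
> **Output** for a queried $\theta$: the score $c_i(\theta)$, obtained by clipping $\langle x_i,\beta_{i,\theta}\rangle/B$ to $[0,2\kappa]$ and rounding down to a multiple of $\eta$.

The network score is $c(\theta)=\sum_ic_i(\theta)$. For identification, and for a target matrix $E$, the respective decisions are
$$\hat\theta\in\arg\min_\theta c(\theta),\qquad\hat a\in\arg\max_a\min_\theta\,[c(\theta)-E(\theta,a)].\tag{3}$$

As in [1], there is no normalization over $\Theta$. The scores here are divergences, whereas [1] compares raw log-likelihoods averaged over different sets of agents. That comparison can fail. Let agent 1 hold both $\theta_1$ and $\theta_2$, with Bernoulli parameters 0.4 and 0.6. Let agent 2 hold only $\theta_2$, with parameter 0.01 under both. When $\theta_1$ is true, the limiting costs in [1, Eqn. (18)] are about 0.673 for $\theta_1$ and 0.405 for $\theta_2$, so the false hypothesis wins.

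### B. Communicating the scores

Fix a rooted spanning tree of depth at most $D$. Communication runs in cycles, in parallel with Algorithm 1. At the start of a cycle, each agent freezes a copy of $(x_i,B)$. The cycle queries each hypothesis once for identification, and once per action otherwise.

A *frame* lasts $\lceil\log_2(2n\kappa/\eta+1)\rceil$ rounds, enough to send a sum of scores bit by bit. In frame $j+D-\ell$, an agent at depth $\ell$ sends the sum over its subtree for query $j$. During that frame it adds up its children's sums for query $j+1$. The root evaluates (3) with running minima and maxima, storing the labels and scores that attain them. It then sends the decision down the tree in $D+\lceil\log_2|\mathcal A|\rceil$ rounds, where $\mathcal A=\Theta$ for identification.

We pad the cycle length to a multiple of $L$, and let $\tau$ be twice this length. Agents report the decision of the last completed cycle. For identification,
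$$\tau=O\big((m+D)\log(2n\kappa/\varepsilon)+\kappa^2\varepsilon^{-2}\log m\big).\tag{4}$$
For a general matrix, $m+D$ becomes $m|\mathcal A|+D$.

**Theorem 1.** *Let Assumptions 1–3 hold, $\varepsilon\in(0,1]$ and $T\ge2$. The protocol above is deterministic and has bandwidth one. Up to time $T$ it uses at most*
$$\Lambda\,(d+\log T)\log m+O(\log(n|\mathcal A|))$$
*bits per agent, where $\Lambda$ is polynomial in $e^\kappa/\varepsilon$. For all agents $i$, hypotheses $\theta$ and times $\tau<t\le T$:*

*(a) for identification,*
$$\mathbb P_\theta(\hat\theta_{i,t}\ne\theta)\le e^{-(t-\tau)(C-n\varepsilon)};$$

*(b) for any centrally achievable matrix $E$ known to the root, and every $a\in\mathcal A$,*
$$\mathbb P_\theta(\hat a_{i,t}=a)\le e^{-(t-\tau)(E(\theta,a)-n\varepsilon)}.$$

The vectors $x_i$ do not depend on the decision problem, so the same summaries serve all such problems.

## V. A model that requires logarithmic storage

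Let $U$ be the uniform pmf on an alphabet $\mathcal Z$ of size $2^d$.

**Proposition 4.** *For all large $m$ and $d\ge4\log_2\log m$, there are functions $\chi_\theta:\mathcal Z\to\{\pm1\}$ with $U[\chi_\theta]=0$ and*
$$\Big|U\Big[\prod_{\theta\in F}\chi_\theta\Big]\Big|\le2^{-d/4}\quad\text{for all }F\subseteq\Theta\text{ with }1\le|F|\le2d.\tag{5}$$
*If every agent has the model*
$$p_\theta(z)=2^{-d}\big(1+\tfrac12\chi_\theta(z)\big),\tag{6}$$
*then Assumption 3 holds with $\kappa=\log3$, and $C\ge n/20$.*

*Proof.* Write $z=(s,j)\in\{\pm1\}\times\{1,\dots,2^{d-1}\}$, and let $\chi_\theta(s,j)=s\,\xi_{\theta j}$ with independent uniform signs $\xi_{\theta j}$. For odd $|F|$, the mean in (5) is zero. For even $|F|$, it is an average of $2^{d-1}$ independent signs. By Hoeffding's inequality, it violates (5) with probability at most $2\exp(-2^{d/2}/4)$.

There are at most $m^{2d}$ sets $F$. For large $m$ we have $2^{d/2}\ge2^{d/4}\log m\ge12d\log m$, so some choice of signs satisfies (5).

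For large $m$, (5) implies that two distinct functions disagree on a fraction $\rho\ge3/8$ of $\mathcal Z$. By the symmetry in $s$,
$$\sum_z\sqrt{p_\theta(z)p_{\theta'}(z)}=1-\rho\,(1-\sqrt3/2)\le e^{-1/20}.$$
Taking $\lambda=1/2$ in the definition of $C$ gives $C\ge n/20$. All likelihood ratios lie in $[1/3,3]$. $\square$

In the next theorem, the rules of the protocol may depend on the whole model, the horizon, the current time and a shared random tape, all free of charge.

**Theorem 2.** *For every $\delta\in(0,1]$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $4\log_2\log m\le d\le\sqrt m$, and let Assumption 2 hold with the model (6) at every agent. On any graph, every protocol with storage $b\le c\,d\log_2m$ and bandwidth $r\le c\,d$ satisfies*
$$\max_\theta\mathbb P_\theta(\hat\theta_{i,T}\ne\theta)\ge\tfrac14e^{-\delta nT}$$
*for every agent $i$ and every $T\ge\log_2m$.*

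For example, take $d=\lfloor\sqrt m\rfloor$, and consider a rule that stores and sends only labels and log-beliefs for its assigned hypotheses, with $O(\log(mT))$ bits each. To keep a fixed fraction of $C$, it needs $\Omega(\sqrt m/\log(mT))$ hypotheses per agent, even if the assignment is adaptive. The measurement buffer is what lets Algorithm 1 avoid this cost.

Let $b^*$ be the least storage such that every model satisfying Assumptions 1–3, with given $\mathcal G,m,d,\kappa$, admits a bandwidth-one protocol with
$$\max_{i,\theta}\mathbb P_\theta(\hat\theta_{i,T}\ne\theta)\le e^{-T(C-n\varepsilon)}.$$

**Corollary 1.** *Fix $\kappa\ge\log3$ and $\varepsilon\in(0,1/40]$. There is a constant $c_0$ such that, for all large $m$,*
$$b^*=\Theta(d\log m)$$
*whenever $d\le\sqrt m$, $n\le2^d$ and $c_0(m+D)\log(2n)\le T\le2^d$. All constants depend only on $\kappa$ and $\varepsilon$.*

## VI. Proofs of the storage bounds

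### A. Proof of Theorem 1

*Storage.* The buffer takes $Ld$ bits and the seed takes $4k(d+1)$. The live and frozen counters take $O(k\log(T/h))$ bits. The clock, block counts, labels and communication registers take $O(\log(Tmn|\mathcal A|\kappa/\eta))$. Both $L$ and $k$ are at most $\log m$ times a polynomial in $e^\kappa/\varepsilon$, which gives the stated bound.

*Properties of the scores.* The decision at time $t>\tau$ uses a frozen copy made after $B$ blocks, where $B$ is deterministic and $BL\ge t-\tau$. Let $Q_{i,j}$ be the geometric average chosen by agent $i$ in block $j$, and define
$$s(\theta)=\sum_{i=1}^n\frac1B\sum_{j=1}^B\mathrm{KL}(Q_{i,j}\|p_{i,\theta}).$$
By (1), (2) and the rounding,
$$|c(\theta)-s(\theta)|\le2n\eta.\tag{7}$$
The $Q_{i,j}$ are independent. Proposition 2 and Markov's inequality give $\mathbb P_\theta(s(\theta)\ge y)\le e^{-BL(y-2n\eta)}$ for every $y$. Combining this with (7),
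$$\mathbb P_\theta\big(c(\theta)\ge y-2n\eta\big)\le e^{-BL(y-n\varepsilon)}.\tag{8}$$
Let $\bar Q=\bigotimes_i\big(B^{-1}\sum_jQ_{i,j}\big)$. Convexity of relative entropy and (7) give, for every data sequence,
$$c(\theta)\ge\mathrm{KL}(\bar Q\|P_\theta)-2n\eta\quad\text{for all }\theta.\tag{9}$$

*Part (a).* By Jensen's inequality, for $0\le\lambda\le1$,
$$\lambda\,\mathrm{KL}(\bar Q\|P_\theta)+(1-\lambda)\mathrm{KL}(\bar Q\|P_{\theta'})\ge-\log\sum_zP_\theta(z)^\lambda P_{\theta'}(z)^{1-\lambda}.$$
So (9) implies $\max\{c(\theta),c(\theta')\}\ge C-2n\eta$ whenever $\theta\ne\theta'$. If $\hat\theta\ne\theta$, then $c(\theta)\ge c(\hat\theta)$, and therefore $c(\theta)\ge C-2n\eta$. Apply (8) with $y=C$.

*Part (b).* We use the necessary condition for achievability from [22]: for every pmf $Q$ on the joint alphabet, some action $a$ satisfies
$$E(\theta,a)\le\mathrm{KL}(Q\|P_\theta)\quad\text{for all }\theta.\tag{10}$$
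To verify it, feed the centralized rules independent samples from $Q$. Some action $a$ has probability at least $1/|\mathcal A|$ for infinitely many $t$. Fix $\theta$ and $\zeta>0$. With probability tending to one, the log-likelihood ratio of $Q$ to $P_\theta$ is at most $t(\mathrm{KL}(Q\|P_\theta)+\zeta)$. For all large $t$ in the subsequence, a change of measure gives
$$\mathbb P_\theta(\hat a_t=a)\ge\frac{1}{2|\mathcal A|}e^{-t(\mathrm{KL}(Q\|P_\theta)+\zeta)}.$$
This proves (10).

By (9) and (10) with $Q=\bar Q$, the maximum in (3) is at least $-2n\eta$. So $\hat a=a$ implies $c(\theta)\ge E(\theta,a)-2n\eta$. Apply (8) with $y=E(\theta,a)$.

In both parts we may replace $BL$ by $t-\tau$, because the claim is trivial when $y<n\varepsilon$. $\square$

**Remark** (Learning rates). Let $\theta^*$ be true. Proposition 2 and Jensen's inequality give $\mathbb E\,\mathrm{KL}(Q_{i,j}\|p_{i,\theta^*})\le2\eta$. Pinsker's inequality then gives
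$$|\mathbb E\,\mathrm{KL}(Q_{i,j}\|p_{i,\theta})-\mathrm{KL}(p_{i,\theta^*}\|p_{i,\theta})|\le2\eta+2\kappa\sqrt\eta .$$
By the strong law and (7), as $B\to\infty$ the unnormalized beliefs $e^{-BLc(\theta)}$ almost surely have the centralized decay rates $\mathrm{KL}(P_{\theta^*}\|P_\theta)$, up to $n(4\eta+2\kappa\sqrt\eta)$.

### B. Proof of Theorem 2

Let $W=\lfloor\frac14\log_2m\rfloor$. The key lemma says that, up to a small additive term, each bit retained about $W$ measurements yields only $O(1/d)$ nats of evidence against an average hypothesis.

**Lemma 1.** *For every $\zeta\in(0,1/4]$ there is $M_\zeta>0$ with the following property. For all large $m$, all $d$ as in Theorem 2, and every nonempty $A\subseteq\mathcal Z^W$,*
$$\frac1m\sum_\theta\log\frac{U^W(A)}{p_\theta^W(A)}\le3\zeta W+\frac{M_\zeta}d\log\frac1{U^W(A)}.$$

We use the two-constants theorem [23], much as it is used to bound polynomials from below on arcs [24]. Let $I=[\frac12,\frac12+\zeta]$. Let $\omega\in(0,1)$ be the harmonic measure of $I$, seen from 0, in the unit disc slit along $I$. It depends only on $\zeta$. The theorem states that every polynomial $f$ satisfies
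$$|f(0)|\le\Big(\max_{\gamma\in I}|f(\gamma)|\Big)^\omega\Big(\max_{|\gamma|=1}|f(\gamma)|\Big)^{1-\omega}.\tag{11}$$

*Proof of Lemma 1.* Expectations are under $U^W$, and $u=U^W(A)$. For $S\subseteq\{1,\dots,W\}$, let
$$\chi_\theta^S=\prod_{t\in S}\chi_\theta(z_t),\qquad a_{\theta,S}=\mathbb E[\chi_\theta^S\mid A].$$
Define
$$f_\theta(\gamma)=\mathbb E\Big[\prod_{t=1}^W(1+\gamma\chi_\theta(z_t))\,\Big|\,A\Big]=\sum_Sa_{\theta,S}\gamma^{|S|},\qquad N_\theta=\sum_S|a_{\theta,S}|.$$
Then $f_\theta(0)=1$, $N_\theta\ge1$, and $f_\theta(\frac12)=p_\theta^W(A)/u$.

*Step 1: reduction to the coefficients.* For $\gamma\in I$ and $\chi=\pm1$, we have $0<1+\gamma\chi\le(1+\zeta)(1+\chi/2)$. So $|f_\theta|\le e^{\zeta W}f_\theta(\frac12)$ on $I$. On the unit circle, $|f_\theta|\le N_\theta$. By (11),
$$-\log f_\theta(\tfrac12)\le\zeta W+\omega^{-1}\log N_\theta.\tag{12}$$

*Step 2: a moment bound.* Choose $\lambda\in(0,1]$ with $2^{-1/(8\lambda)}\le\zeta\omega$, and let $q=\lfloor\lambda d\rfloor$. For large $m$ we have $q\ge\lambda d/2\ge1$. Fix $S$ and put
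$$V=\frac1m\sum_\theta\operatorname{sign}(a_{\theta,S})\,\chi_\theta^S .$$
By Jensen's inequality,
$$\frac1m\sum_\theta|a_{\theta,S}|=\mathbb E[V\mid A]\le\big(\mathbb E[V^{2q}]/u\big)^{1/(2q)}.$$

Expand $\mathbb E[V^{2q}]$ as an average over $2q$-tuples of hypotheses. Let $F$ be the set of hypotheses that occur an odd number of times in a tuple. The tuple contributes at most $|U[\prod_{\theta\in F}\chi_\theta]|^{|S|}$ in absolute value.

If $F$ is nonempty, this is at most $2^{-d|S|/4}$ by (5). If $F$ is empty, the positions of the tuple can be split into pairs with equal entries. There are at most $(2q-1)!!\,m^q\le q^qm^q$ such tuples. Hence
$$\mathbb E[V^{2q}]\le(q/m)^q+2^{-d|S|/4}.$$
Since $q\le\lambda d$, we obtain
$$\frac1m\sum_\theta|a_{\theta,S}|\le u^{-1/(2q)}\Big(\sqrt{q/m}+(\zeta\omega)^{|S|}\Big).$$

*Step 3: summation.* As $q\le\sqrt m$, we have $2^W\sqrt{q/m}\le1$. Summing over $S$ gives
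$$\frac1m\sum_\theta N_\theta\le u^{-1/(2q)}\big(1+(1+\zeta\omega)^W\big)\le2u^{-1/(2q)}e^{\zeta\omega W}.$$
Average (12) over $\theta$ and use the concavity of the logarithm:
$$\frac1m\sum_\theta-\log f_\theta(\tfrac12)\le2\zeta W+\frac{\log2}\omega+\frac1{\omega\lambda d}\log\frac1u .$$
For large $m$, the middle term is at most $\zeta W$. Take $M_\zeta=1/(\omega\lambda)$. $\square$

*Proof of Theorem 2.* Put $\zeta=\delta/28$ and $c=\zeta/(17M_\zeta)$. Let $\mathbb U$ be the law under which all measurements are independent and uniform. Split time into $J=\lceil T/W\rceil\le2T/W$ windows of length $W$, padding the last with unused measurements.

First fix the random tape. Let the *record* $Y$ consist of all broadcasts, together with the states of all agents at the end of each window. For the last window we record the states at time $T$, so $Y$ determines every decision. Since $\log_2m\le8W$ for large $m$, the record has at most
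$$n(bJ+rT)\le17c\,d\,nT\quad\text{bits}.\tag{13}$$

Let $y$ be a possible record. Suppose agent $i$ starts window $j$ in the state specified by $y$, or in its initial state if $j=1$, and hears the broadcasts listed in $y$. Let $A_{i,j}(y)\subseteq\mathcal Z^W$ be the set of measurement strings on which it then produces its own recorded broadcasts and end state.

By induction on time, $Y=y$ exactly when, for all $i$ and $j$, the measurements of agent $i$ in window $j$ lie in $A_{i,j}(y)$. Thus
$$\mathbb U(Y=y)=\prod_{i,j}U^W(A_{i,j}(y)),\qquad\mathbb P_\theta(Y=y)=\prod_{i,j}p_\theta^W(A_{i,j}(y)).$$
Applying Lemma 1 to each factor gives
$$\frac1m\sum_\theta\log\frac{\mathbb U(Y=y)}{\mathbb P_\theta(Y=y)}\le3\zeta WnJ+\frac{M_\zeta}d\log\frac1{\mathbb U(Y=y)}.$$
Take the expectation under $\mathbb U$. The last logarithm becomes the entropy of $Y$, which is bounded by (13). Writing $\mathbb U^Y$ and $\mathbb P_\theta^Y$ for the laws of the record,
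$$\frac1m\sum_\theta\mathrm{KL}(\mathbb U^Y\|\mathbb P^Y_\theta)\le(6\zeta+17cM_\zeta)nT=7\zeta nT.\tag{14}$$
The tape is independent of the data and has the same law under all these measures. So (14) remains true when the tape is random and is included in $Y$.

At most one $\theta$ has $\mathbb U(\hat\theta_{i,T}=\theta)>\frac12$. By (14), one of the others has $\mathrm{KL}(\mathbb U^Y\|\mathbb P^Y_\theta)\le14\zeta nT$. For that $\theta$, data processing applied to the event $\{\hat\theta_{i,T}\ne\theta\}$ gives
$$14\zeta nT\ge\tfrac12\log\frac1{\mathbb P_\theta(\hat\theta_{i,T}\ne\theta)}-\log2 .$$
Rearranging proves the theorem. $\square$

### C. Proof of Corollary 1

Apply Theorem 1(a) with $\varepsilon/2$. By (4), a large enough $c_0\ge2$ ensures $T\ge2\kappa\tau/\varepsilon$. Since $C\le n\kappa$, this gives
$$(T-\tau)(C-n\varepsilon/2)\ge T(C-n\varepsilon).$$
As $n,T\le2^d$, the storage is $O(d\log m)$.

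Conversely, $m\le T\le2^d$ implies $d\ge\log_2m$. For large $m$, Theorem 2 therefore applies with $\delta=1/80$ and $r=1$. On the model (6), storage at most $c\,d\log_2m$ forces an error probability of at least
$$\tfrac14e^{-nT/80}>e^{-nT/40}\ge e^{-T(C-n\varepsilon)}.$$
Hence $b^*>c\,d\log_2m$. $\square$

## VII. Conclusion

For independent, correctly modeled measurements with bounded likelihood ratios, an agent can replace its $m$ beliefs by $O(\log m)$ measurements, seeds and counters. After a delay, the network still approaches every centralized error exponent. In the range of Corollary 1, this storage is optimal in the worst case, and a sufficiently small constant multiple of it forfeits almost the whole exponent.

The constant $\Lambda$ is large and has not been optimized. We have not shown that the term $\log m\log T$ is needed for horizons beyond $2^d$, and we do not treat misspecified models.
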